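# Estimation of a Non-Gaussian Structural Vector Autoregression Without Stability or Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency results for non-Gaussian structural vector autoregressions (SVARs) rest on conditions on the autoregressive roots and on the tails of the disturbances. Here, we show that neither kind of condition is needed. Assume that the disturbances are non-constant, mutually independent, i.i.d. over time and independent of the initial values, and that at most one of them is Gaussian. We construct a single estimator which, from one trajectory, is strongly consistent for the lag order and the coefficients, for all roots and without any moments. The coefficients are recovered up to the order and scale of the equations, and without ambiguity if the instantaneous effects are acyclic. If no disturbance is Gaussian, the error after $T$ observations is $O_P(T^{-1/2})$. This includes the explosive systems for which least squares is inconsistent. We also prove that for bivariate Gaussian autoregressions with unrestricted roots and unknown innovation covariance, no consistent estimator exists. Our guarantees are pointwise, and the estimator requires non-convex optimization.

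**Keywords:** structural vector autoregression, non-Gaussianity, independent component analysis, explosive roots, heavy tails

## 1. Introduction

A structural vector autoregression describes both lagged and instantaneous causal effects between time series. The instantaneous effects cannot in general be found from covariances. Hyvärinen et al. (2010) showed that they can be found if the disturbances are independent and non-Gaussian and the instantaneous graph is acyclic. Their main result (their Section 5.1.2) is that least squares, followed by a LiNGAM analysis of the residuals (Shimizu et al., 2006), estimates all coefficients consistently. Identifiability follows as a consequence.

That proof starts from the consistency of least squares, so it inherits two restrictions which are not part of the causal model. The first concerns the tails of the disturbances. The second concerns the dynamics: for some explosive systems, least squares converges to a wrong, random limit even when the disturbances are bounded (Nielsen, 2008; Phillips and Magdalinos, 2013).

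Here, we remove both restrictions. For mutually independent i.i.d. disturbances of which at most one is Gaussian, we give one estimator which is strongly consistent for every choice of the lagged coefficients. Stable, unit and explosive roots may occur in any combination and with any multiplicities. Not even a logarithmic moment is needed, and no bound on the lag order has to be known. When all disturbances are non-Gaussian, as in the original model, the estimator attains the parametric rate. We know of no earlier estimator with either guarantee.

We further show that the failure of least squares is shared by every estimator if Gaussian innovations with unknown covariance are admitted. Non-Gaussianity was introduced to orient the instantaneous effects, but once the roots are unrestricted, it matters for the lagged effects as well.

Section 2 states the model and reviews earlier work, and Section 3 recalls how least squares fails. Section 4 builds an objective function. Section 5 defines the estimator and proves the main theorem. The impossibility result is in Section 6. Section 7 treats noncausal and moving-average models, and Section 8 concludes.

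## 2. A Structural Model with Unrestricted Roots and Tails

### 2.1 Background and Notation

We observe vectors $x(1),\dots,x(T)$ in $\mathbb R^n$. The lag operator is $L$. For a matrix polynomial $V(z)$, we write $V_i(z)$ for its $i$th row, $\operatorname{adj}V$ for its adjugate, and $\|V\|$ for the Euclidean norm of all its coefficients. The letter $\Pi$ denotes a signed permutation matrix. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $C$ is a constant which may change from line to line. A *window* of length $m$ of a sequence $r$ is a vector $(r(t),\dots,r(t-m+1))$.

### 2.2 Definition of the Model

The model is

$$x(t)=\sum_{\tau=0}^{k}B_\tau x(t-\tau)+e(t),\qquad t\ge1, \tag{1}$$

where $B_k\neq0$ if $k\ge1$. Our assumptions are:

1. The variables $e_i(t)$ are mutually independent over $i$ and $t$. None is constant, and the law of $e_i(t)$ does not depend on $t$.
2. At most one of these $n$ laws is Gaussian.
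3. The matrix $I-B_0$ is invertible. This holds, in particular, if $B_0$ is acyclic.
4. The initial values $x(0),\dots,x(1-k)$ are independent of the disturbances.

The disturbances are not centred, so an intercept is included.

Divide the $i$th equation by the length of the $i$th row of $I-B_0$, and keep the name $e$ for the rescaled disturbances. The model becomes

$$W(L)x(t)=e(t).$$

Here $W$ belongs to the set $\mathcal V$ of real $n\times n$ matrix polynomials $V$ for which $V(0)$ is invertible and has rows of unit length. Zeros of $\det W(z)$ inside the unit disc correspond to explosive roots.

### 2.3 Relation to Other Results

#### 2.3.1 Non-Gaussian Structural Models

Lanne et al. (2017) removed acyclicity, allowed one Gaussian disturbance, and developed likelihood theory for stable models with finite variances. Junare (2026) studies estimation with one Gaussian disturbance, also under stability. Gouriéroux et al. (2020) treat stationary moving-average extensions, using a uniqueness theorem for linear processes (see Chan et al., 2006). A complementary line of work relaxes independence to moment restrictions (Mesters and Zwiernik, 2024; Mesters et al., 2026). We keep independence.

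#### 2.3.2 Unstable and Heavy-Tailed Autoregressions

With slightly more than two moments, least squares is strongly consistent for scalar autoregressions with arbitrary roots (Lai and Wei, 1983). In the vector case, it fails when an explosive root has geometric multiplicity above one (Nielsen, 2008; Phillips and Magdalinos, 2013; see also Sarkar and Rakhlin, 2019). Phillips and Magdalinos give an instrumental variable remedy designed for that explosive setting. Results for infinite variance typically assume regularly varying tails and a specified root configuration (Davis et al., 1992; She and Ling, 2020).

#### 2.3.3 Estimation by Independence of Residuals

Our method belongs to the family which makes residuals as independent as possible in terms of characteristic functions. Eriksson and Koivunen (2003) proposed this for independent component analysis, the case $k=0$, where identifiability needs no moments (see Forré, 2026). Chen and Bickel (2005) proved consistency in that case without moments, and the parametric rate with second moments. Velasco (2022) developed the approach for stationary time series. Without stationarity, the residuals of a wrong model need not have a limit distribution, so the usual argument through a population objective is unavailable.

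## 3. Why Least Squares Can Fail

The following example is known (Nielsen, 2008; Phillips and Magdalinos, 2013). Take $n=2$, $B_0=0$, $B_1=\rho I$ with $\rho>1$, and $x(0)=0$. Let the disturbances be uniform with zero mean and unit variance. The two series are independent, and

$$x(t)=\rho^t\xi-\sum_{j\ge1}\rho^{-j}e(t+j),\qquad \xi=\sum_{j\ge1}\rho^{-j}e(j).$$

Let $p=\xi/|\xi|$, and let $q$ be a unit vector orthogonal to $p$. Then $p^\top x(t)$ explodes, while $q^\top x(t)$ is bounded and has limiting sample autocorrelation $1/\rho$ at lag one. Least squares converges to

$$\rho\,pp^\top+\rho^{-1}qq^\top. \tag{2}$$

This matrix almost surely shows causal effects in both directions, although there are none.

The bounded component is driven by future disturbances, which its autocovariances cannot reveal. Non-Gaussian linear processes do carry information on the direction of time (Weiss, 1975; Bauer et al., 2016). This suggests using independence over time, as well as between disturbances, from the start.

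## 4. An Objective Function Based on the Residuals

### 4.1 A Distance Between Distributions

For a finite signed measure $\nu$ on $\mathbb R^N$ with Fourier transform $\hat\nu$, and a standard Gaussian scalar $\gamma$, define

$$\|\nu\|_*^2=\sup_{u\in\mathbb R^N}E|\hat\nu(\gamma u)|^2=\sup_u\iint e^{-(u^\top(w-w'))^2/2}\,\nu(dw)\nu(dw').$$

This norm does not increase under linear maps. Polar coordinates and the Cauchy–Schwarz inequality give, for every linear map $A:\mathbb R^{N'}\to\mathbb R^N$,

$$\int_{|u|\le R}|\hat\nu(Au)|\,du\le C_{N',R}\|\nu\|_*. \tag{3}$$

For probability measures, telescoping the product of the transforms gives

$$\Big\|\bigotimes_j\nu_j-\bigotimes_j\nu_j'\Big\|_*\le\sum_j\|\nu_j-\nu_j'\|_*. \tag{4}$$

The norm is a supremum of kernel distances. The next bound follows the method used for such suprema by Sriperumbudur et al. (2009).

**Lemma 1** *Let $P_s$ be the empirical law of $s$ independent draws from any law $P$ on $\mathbb R^N$. Then $\big\|\,\|P_s-P\|_*\big\|_6\le CN/\sqrt s$, with $C$ universal.*

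**Proof:** Call the draws $w_t$, and let $\varepsilon_t$ be independent random signs. By symmetrization, it suffices to show that $Z=\|\sum_t\varepsilon_t\delta_{w_t}\|_*^2$ satisfies $\|Z\|_3\le CN^2s$ for fixed $w_t$.

The function $e^{-y^2/2}$ is a mixture of indicators of symmetric intervals. Hence $Z\le s+\max_{A\in\mathcal A}|\varepsilon^\top A\varepsilon|$, where $\mathcal A$ consists of the matrices with zero diagonal and other entries $1\{|u^\top(w_t-w_{t'})|\le1\}$, $u\in\mathbb R^N$. The entropy bound for Rademacher chaos (de la Peña and Giné, 1999, Corollary 5.1.8) gives

$$\Big\|\max_{A\in\mathcal A}|\varepsilon^\top A\varepsilon|\Big\|_3\le Cs+C\int_0^s\log\mathcal N(\eta)\,d\eta,$$

where $\mathcal N(\eta)$ is the covering number of $\mathcal A$ in the Frobenius norm.

The sets $\{w:1-(u^\top w)^2\ge0\}$ are defined by functions in a linear space of dimension at most $N^2+1$, which bounds their VC dimension. A class of VC dimension $v$ has covering numbers at most $(C/\eta)^{Cv}$, $0<\eta\le1$, in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). Apply this to the empirical law of the differences $w_t-w_{t'}$. We get $\log\mathcal N(\eta)\le CN^2\log(Cs/\eta)$, and integration finishes the proof. ∎

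### 4.2 Three Statistics

For a candidate $V\in\mathcal V$, define the residuals $r^V(t)=V(L)x(t)$. In all statistics, the unobserved values $x(t)$, $t\le0$, are replaced by zero. From the first $s$ observations we compute three quantities.

*Dependence.* Let $P^V_{s,m}$ be the empirical law of the windows of length $m$ of $r^V$ at times $1,\dots,s$. Let $\tilde P^V_{s,m}$ be the law under which all $nm$ coordinates are independent, and each coordinate belonging to series $i$ has the empirical law of $r_i^V(1),\dots,r_i^V(s)$. Put

$$d_s(V)=\sum_{m\ge1}2^{-m}\|P^V_{s,m}-\tilde P^V_{s,m}\|_*.$$

*Boundedness.* Put

$$b_s(V)=\frac1s\sum_{t=1}^s\frac1{1+|r^V(t)|}.$$

*Direction of time.* For each row $i$ and each zero $\zeta$ of $\det V(z)$ with $|\zeta|<1$, apply the polynomial filter $(V_i(z)-V_i(\zeta))/(z-\zeta)$ to $x$, and call the result $y(t)$. Compute the sample covariance, with divisor $s$, of $\arctan r_i^V(t)$ and $\arctan\operatorname{Re}y(t-1)$ over $t=1,\dots,s$. Let $c_s(V)$ be the largest absolute value of these covariances, or zero if there is no such $\zeta$. This statistic is needed only to accommodate a Gaussian disturbance.

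The objective function is

$$Q_T(V)=\deg V+\|V\|+\|V(0)^{-1}\|+\max_{s\le T}\Big\{s^{1/4}\big(d_s(V)+c_s(V)\big)+\frac1{b_s(V)}\Big\}. \tag{5}$$

It increases with $T$ to a limit $Q_\infty(V)\le\infty$, and $Q_T(\Pi V)=Q_T(V)$.

On polynomials of bounded degree, every term of (5) is lower semicontinuous. For $d_s$ this holds because each norm is a supremum of continuous functions. For $c_s$ it holds because, by Hurwitz's theorem, every zero of a limiting determinant in the open disc is a limit of zeros. Thus the sublevel sets of $Q_T$ are compact. The use of increasing closed sets to obtain almost sure decisions is related to Dembo and Peres (1994).

### 4.3 Behaviour at the True Parameter

Let $P_m$ be the law of a window of $m$ disturbance vectors.

**Lemma 2** *Under Assumptions 1, 3 and 4,*

$$\big\|\,\|P^W_{s,m}-P_m\|_*\big\|_6\le \frac{Cm^2}{\sqrt s},\qquad \|d_s(W)\|_6+\|c_s(W)\|_6\le\frac C{\sqrt s},$$

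*and $Q_\infty(W)<\infty$ almost surely.*

**Proof:** We have $r^W(t)=e(t)$ for $t>k$. The first $k+m$ windows contribute at most $2(k+m)/s$ to the norm. The others split, according to $t$ modulo $m$, into $m$ i.i.d. samples. Lemma 1 gives the first bound. The case $m=1$ and (4) bound the $L^6$ norm of $\|\tilde P^W_{s,m}-P_m\|_*$ by $Cm/\sqrt s$. Summing over $m$ gives the bound on $d_s$.

The pairs $(i,\zeta)$ in $c_s(W)$ form a finite, non-random set. For one such pair, let $f_t=\arctan e_i(t)-E\arctan e_i(t)$ and $g_t=\arctan\operatorname{Re}y(t-1)$. Up to $O(1/s)$, the sample covariance is

$$\frac1s\sum f_tg_t-\Big(\frac1s\sum f_t\Big)\Big(\frac1s\sum g_t\Big).$$

By Assumption 4, $\sum f_tg_t$ and $\sum f_t$ are martingales with bounded increments. Azuma's inequality gives the bound on $c_s$.

Consequently, $s^{1/4}(d_s(W)+c_s(W))$ exceeds one with probability $O(s^{-3/2})$, and so only finitely often. Finally, the positive numbers $b_s(W)$ converge almost surely to a positive limit. ∎

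## 5. A Two-Stage Estimation Method

### 5.1 Definition

The first stage locates the parameter, and the second refines it.

1. Form the compact set $\mathcal S_T=\{V\in\mathcal V:Q_T(V)\le\min_{\mathcal V}Q_T+\tfrac12\}$.
2. Let $\hat W_T$ minimize $d_T$ over $\mathcal S_T$, with ties broken measurably.

If $B_0$ is assumed acyclic, we finish with the permutation and scaling step of Shimizu et al. (2006). Permute the rows of $\hat W_T$ so as to maximize the absolute product of the diagonal entries of $\hat W_T(0)$. Divide each row by its diagonal entry at lag zero, and write the result as $I-\sum_\tau\hat B_\tau z^\tau$.

**Theorem 1** *Let Assumptions 1–4 hold.*

*(a) Almost surely, $\deg\hat W_T=k$ for all large $T$, and $\min_\Pi\|\hat W_T-\Pi W\|\to0$.*

*(b) If no disturbance is Gaussian, then $\min_\Pi\|\hat W_T-\Pi W\|=O_P(T^{-1/2})$.*

*(c) If $B_0$ is acyclic, then $\hat B_\tau\to B_\tau$ almost surely for $\tau=0,\dots,k$. If also no disturbance is Gaussian, then $\hat B_\tau-B_\tau=O_P(T^{-1/2})$.*

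The proof never analyzes the growth of $x(t)$ as a whole. Instead, we eliminate $x$. With $a=\det W$ and $G=V\operatorname{adj}W$, we have $GW=aV$, so that

$$a(L)r^V(t)=G(L)r^W(t)\quad\text{for all }t. \tag{6}$$

Both filters are finite, $a(0)\ne0$, and $G(0)$ is invertible.

### 5.2 Passing to a Stationary Limit

Call a realization *typical* if, for every $m$, the empirical law of the windows of $e$ converges weakly to $P_m$. Almost every realization is typical. The next lemma is deterministic, so it also applies to candidates chosen after seeing the whole trajectory.

**Lemma 3** *Fix a typical realization. Let a sequence $r(t)$ satisfy $a(L)r(t)=G(L)e(t)$ for all large $t$, where $a$ is a scalar polynomial with $a(0)\neq0$ and $G$ is a matrix polynomial. Suppose that the statistics of $r$ satisfy $d_s\to0$ and $\inf_sb_s>0$.*

*Then, along a subsequence, the empirical laws of all windows of $(r,e)$ converge weakly to those of a stationary process $(r^*,e^*)$. The process $e^*$ has the law of the disturbances, the variables $r_i^*(t)$ are mutually independent over $i$ and $t$, and*

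$$a(L)r^*(t)=G(L)e^*(t). \tag{7}$$

**Proof:** Choose a subsequence along which the empirical law of each $r_i$ converges vaguely to a measure $\nu_i$, and that of the windows of length $m$ converges vaguely to a measure $\pi_m$, for every $m$. These measures have mass at most one.

By the Riemann–Lebesgue lemma, the Fourier transforms converge when integrated against a continuous, compactly supported function. Take this function to be a product of functions of single coordinates. Then (3) and $d_s\to0$ show that $\hat\pi_m$ is the product of the transforms $\hat\nu_i$ of its coordinates. So $\pi_m$ is a product measure, of mass $p^m$, where $p=\prod_i\nu_i(\mathbb R)$. Since $1/(1+|r|)$ vanishes at infinity, $\inf_sb_s>0$ implies $p>0$.

Now take $m\ge\max(1,\deg a)$. As $a(0)\ne0$, for large $t$ we have

$$|r(t)|\le C\big(|r(t-1)|+\dots+|r(t-m)|+|G(L)e(t)|\big).$$

Let $\eta>0$. For large $R$, the window of length $m$ at time $t-1$ has norm below $R$ with lower limiting frequency at least $p^m-\eta$. By typicality, $|G(L)e(t)|>R$ has upper limiting frequency at most $\eta$. Thus the window of length $m+1$ lies in a fixed compact set with lower limiting frequency at least $p^m-2\eta$. It follows that $p^{m+1}\ge p^m$, and hence $p=1$.

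No mass escapes, so the joint window laws of $(r,e)$ are tight along the subsequence. A further subsequence has consistent, shift-invariant limits, which define $(r^*,e^*)$. Equation (7) describes a closed set of windows and therefore passes to the limit. ∎

### 5.3 Isolating a Non-Gaussian Disturbance

We need a quantitative form of the differencing argument behind the Darmois–Skitovich theorem (Kagan et al., 1973). Its conclusion is linear in the error, although no differentiability is assumed.

**Lemma 4** *Let $\varphi$ be the characteristic function of a non-constant, non-Gaussian variable. Let $\mu,\ell_0,\dots,\ell_q$, $q\ge1$, be linear forms on $\mathbb R^N$, and let*

$$F(u)=\varphi(\mu(u))\prod_{p=1}^qf_p(\ell_p(u)),\qquad \tilde F(u)=\prod_{p=0}^q\tilde f_p(\ell_p(u)),$$

*where the $f_p$ and $\tilde f_p$ are characteristic functions. Suppose that, for some $\kappa\ge1$, we have $|\mu|\le\kappa$, $\operatorname{dist}(\mu,\mathbb R\ell_p)\ge1/\kappa$ for $1\le p\le q$, and $|F(u)|\ge1/2$ for $|u|\le1/\kappa$. Then*

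$$\operatorname{dist}(\mu,\mathbb R\ell_0)\le C\int_{|u|\le1}|F-\tilde F|\,du,$$

*where $C$ depends only on $\varphi,\kappa,q$ and $N$.*

**Proof:** Choose $0<w_0\le1/(4\kappa^2)$ such that $|\varphi-1|\le1/2$ on $[-3w_0,3w_0]$, and let $\psi=\log\varphi$ there. For $0<\alpha\le w_0/q$, put

$$\Gamma(w)=\exp\sum_{j=0}^q(-1)^j\binom qj\psi(w+j\alpha),\qquad |w|\le2w_0.$$

Suppose $\Gamma$ were constant on $[-w_0,w_0]$ for every such $\alpha$. Then the $(q+1)$th differences of the continuous function $\psi$ would vanish near zero for all small steps, so $\psi$ would be a polynomial there. This contradicts Marcinkiewicz's theorem: a characteristic function which is the exponential of a polynomial near zero belongs to a Gaussian or constant variable (see Kagan et al., 1973).

So fix $\alpha$ and $w_1<w_2$ in $[-w_0,w_0]$ with $\Gamma(w_1)\ne\Gamma(w_2)$. As $\eta\downarrow0$,

$$\frac1\eta\int_{w_1}^{w_2}\big(\Gamma(w+\eta)-\Gamma(w)\big)dw\to\Gamma(w_2)-\Gamma(w_1).$$

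Hence there are $c>0$ and $0<\eta_0\le w_0$ such that

$$\int_{-w_0}^{w_0}|\Gamma(w+\eta)-\Gamma(w)|\,dw\ge c\eta\qquad(0\le\eta\le\eta_0). \tag{8}$$

Let $\delta=\operatorname{dist}(\mu,\mathbb R\ell_0)$, which we may assume positive, and take $\eta=\eta_0\delta/\kappa\le\eta_0$. The distance from $\mu$ to $\mathbb R\ell$ is the norm of $\mu$ on $\ker\ell$. We can therefore choose $h_p\in\ker\ell_p$ with

$$\mu(h_0)=\eta,\quad |h_0|=\eta_0/\kappa,\qquad \mu(h_p)=\alpha,\quad|h_p|\le\kappa\alpha\quad(p\ge1).$$

Their lengths sum to at most $1/(2\kappa)$.

For $S\subseteq\{0,\dots,q\}$, write $h_S=\sum_{p\in S}h_p$. Let $F^+(u)$ and $F^-(u)$ be the products of $F(u+h_S)$ over the sets of even and odd size, and define $\tilde F^\pm$ likewise. A factor which is unchanged by one of the steps $h_p$ contributes equally to both products. Thus $\tilde F^+=\tilde F^-$. Since all factors have modulus at most one,

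$$|F^+(u)-F^-(u)|\le\sum_S|F-\tilde F|(u+h_S).$$

If $|u|\le1/(2\kappa)$ and $|\mu(u)|\le w_0$, then $|F^-(u)|\ge2^{-2^q}$, and the same cancellation gives $F^+(u)/F^-(u)=\Gamma(\mu(u))/\Gamma(\mu(u)+\eta)$. Therefore

$$|\Gamma(\mu(u)+\eta)-\Gamma(\mu(u))|\le C\sum_S|F-\tilde F|(u+h_S).$$

Integrate over the cylinder on which $|\mu(u)|\le w_0$ and the projection of $u$ on $\ker\mu$ has length at most $1/(4\kappa)$. As $1/\kappa\le|\mu|\le\kappa$, this cylinder lies in the ball of radius $1/(2\kappa)$, and the integral of the left side is at least a constant times the integral in (8). This bounds $\eta$, and hence $\delta$, as required. ∎

To apply the lemma to filters, let $D\ge1$ bound the degrees of $a$ and $G$. Let $u(z)=\sum_{h=0}^{3D}u_hz^h$ range over polynomial row vectors, and let $[\,\cdot\,]_j$ denote the coefficient of $z^j$. For $0\le j\le4D$, define the linear forms

$$\lambda_{ij}(u)=[(au)_i]_j,\qquad \mu_{lj}(u)=[(uG)_l]_j.$$

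Each has the form $[uv]_j=\sum_hu_hv_{j-h}$ for a polynomial column $v$ of degree at most $D$. We record two facts.

**(F1)** The form $[uv]_{2D}$ has norm $\|v\|$ and involves only coefficients $u_h$ with $h\le2D$. Forms with $j>3D$ involve only $h>2D$, so they are orthogonal to it.

**(F2)** If $v\ne0$ and $[uv]_{2D}=c[uv']_j$ for all $u$, then $v=cz^{2D-j}v'$. Indeed, these two Laurent polynomials agree at all exponents in $[-D,2D]$. The exponents of the second lie in an interval of length $D$ which meets $[0,D]$, so it has no others. If $v(0)$ and $v'(0)$ are both non-zero, it follows that $j=2D$ and $v=cv'$.

**Lemma 5** *Let $(r^*,e^*)$ be as in Lemma 3, and let $G(0)$ be invertible. If $e_l$ is non-Gaussian, then column $l$ of $G$ has exactly one non-zero entry, and this entry is a constant multiple of $a$.*

**Proof:** Let $\varphi_i$ and $\tilde\varphi_i$ be the characteristic functions of $e_i^*(t)$ and $r_i^*(t)$. Applying $u(L)$ to (7) shows that the functions

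$$F(u)=\prod_{i,j}\varphi_i(\mu_{ij}(u)),\qquad\tilde F(u)=\prod_{i,j}\tilde\varphi_i(\lambda_{ij}(u)) \tag{9}$$

are equal. Let $\mu=\mu_{l,2D}\neq0$. By (F2) and the invertibility of $G(0)$, it is not a multiple of any other $\mu_{ij}$. Suppose it is not a multiple of any $\lambda_{ij}$ either. Apply Lemma 4 with $\ell_0=0$, with all the other forms as $\ell_1,\dots,\ell_q$, with absent factors set to one, and with $\kappa$ large. This gives $\mu=0$, a contradiction. So $\mu$ is a multiple of some $\lambda_{ij}$, and (F2) gives the claim. ∎

### 5.4 Consistency Proof

We first show that one infinite trajectory excludes all wrong candidates at once.

**Lemma 6** *Under Assumptions 1–4, almost surely, every $V\in\mathcal V$ with $Q_\infty(V)<\infty$ has the form $\Pi W$.*

**Proof:** We begin by fixing the event. Suppose $e_g$ is Gaussian and $W_g(\zeta)=0$ with $|\zeta|<1$. There are finitely many such $\zeta$, and none is zero. Let $y_\zeta$ be the output of the filter $W_g(z)/(z-\zeta)$ applied to $x$, with its actual initial values. Then $e_g(t)=y_\zeta(t-1)-\zeta y_\zeta(t)$, so almost surely

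$$\zeta^ty_\zeta(t)\to y_\zeta(0)-\sum_{j\ge1}\zeta^{j-1}e_g(j).$$

The limit is almost surely non-zero, because $e_g(1)$ has no atoms and is independent of the other terms. Hence

$$|y_\zeta(t)|\to\infty. \tag{10}$$

Fix a typical realization for which (10) holds for all such $\zeta$.

Let $Q_\infty(V)<\infty$. Then $d_s(V)\to0$, $c_s(V)\to0$ and $\inf_sb_s(V)>0$. By (6), Lemmas 3 and 5 apply to $r=r^V$. Since $G(0)$ is invertible, we can permute the rows of $V$ so that the non-zero entry of each non-Gaussian column of $G$ is on the diagonal. It suffices to show that $G/a$ is a constant diagonal matrix, because $V=(G/a)W$ and the normalization of the rows then forces its entries to be $\pm1$. If no disturbance is Gaussian, this is already proved.

Otherwise, let $e_g$ be the Gaussian disturbance. Equation (7) reads

$$a(L)r_g^*=G_{gg}(L)e_g^*,\qquad a(L)r_l^*=G_{ll}(L)e_l^*+G_{lg}(L)e_g^*\quad(l\ne g),$$

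with $G_{gg}(0)\neq0$. The left sides are independent processes. In their joint characteristic function, the factor due to $e_l^*$ can be cancelled near the origin. So the Gaussian processes $G_{lg}(L)e_g^*$ and $G_{gg}(L)e_g^*$ are uncorrelated at all lags. This means $G_{lg}(z)G_{gg}(1/z)=0$, and hence $G_{lg}=0$.

It remains to show that $H=G_{gg}/a$ is constant. By Cramér's theorem on independent summands of a Gaussian variable, $r_g^*$ is Gaussian, and it is not constant. Comparing autocovariances shows that $H(z)H(1/z)$ is a positive constant. If $H$ is not constant, it therefore has a zero or a pole $\zeta$ with $0<|\zeta|<1$.

Write $H=f_1/f_2$ with coprime polynomials. As $V_g=HW_g$ is a polynomial row, there is a polynomial row $w$ with $V_g=f_1w$ and $W_g=f_2w$. By Bézout's identity, $w=\alpha V_g+\beta W_g$ for some polynomials $\alpha,\beta$. Thus, for large $t$,

$$w(L)x(t)=\alpha(L)r_g(t)+\beta(L)e_g(t).$$

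Every finite filter of $w(L)x$ consequently has a stationary limit, jointly with $(r^*,e^*)$, along the subsequence of Lemma 3.

If $\zeta$ is a pole, then $f_2(\zeta)=0$, so $W_g(\zeta)=0$ and $y_\zeta$ is such a filter. Its empirical laws are then tight along the subsequence, which contradicts (10).

If $\zeta$ is a zero, then $f_1(\zeta)=0$, so $V_g(\zeta)=0$ and $\det V(\zeta)=0$. The series $y$ used in $c_s(V)$ for the pair $(g,\zeta)$ is such a filter. Its stationary limit satisfies

$$y^*(t-1)=r_g^*(t)+\zeta y^*(t).$$

Iterating gives $y^*(t)=\sum_{j\ge1}\zeta^{j-1}r_g^*(t+j)$ in probability, so $y^*(t)$ is independent of $r_g^*(t)$. The conditional mean of $\arctan\operatorname{Re}y^*(t-1)$ given $r_g^*(t)$ is then a strictly increasing function of $r_g^*(t)$. Its covariance with $\arctan r_g^*(t)$ is strictly positive. The sample covariance converges to this number along the subsequence, which contradicts $c_s(V)\to0$. ∎

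**Proof of Theorem 1(a):** Work on the events of Lemmas 2 and 6, and put $Q^*=Q_\infty(W)$. Take any sequence $V_T\in\mathcal S_T$. Since $Q_1(V_T)\le Q_T(V_T)\le Q^*+\frac12$, it stays in a compact subset of $\mathcal V$. If $V$ is a limit point, then monotonicity and lower semicontinuity give $Q_s(V)\le Q^*+\frac12$ for every $s$. By Lemma 6, $V=\Pi W$. This proves convergence, and also that $\deg V_T\ge k$ eventually.

Apply the same semicontinuity argument to $Q_s-\deg$, and let $s\to\infty$. We get

$$\liminf_T\big(Q_T(V_T)-\deg V_T\big)\ge Q^*-k.$$

Hence $\limsup_T\deg V_T\le k+\frac12$, so the degree is eventually $k$. ∎

Taking $V_T$ to be a minimizer of $Q_T$ in the last display shows that $\min Q_T\to Q^*$. Since $Q_T(W)\le Q^*$, the true parameter eventually belongs to $\mathcal S_T$. Thus, almost surely,

$$d_T(\hat W_T)\le d_T(W)\quad\text{for all large }T. \tag{11}$$

### 5.5 Proof of the Rate

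**Proof of Theorem 1(b):** Let $D=\max(1,nk)$ and $m=4D+1$. For $V\in\mathcal V$ of degree at most $k$, put

$$\epsilon_T(V)=d_T(V)+\|P^W_{T,m}-P_m\|_*.$$

We show that, on a non-random neighbourhood of $W$ and with a non-random constant,

$$\min_\Pi\|V-\Pi W\|\le C\epsilon_T(V). \tag{12}$$

Define $F$ and $\tilde F$ by (9), where $\tilde\varphi_i$ is now the empirical characteristic function of $r_i^V(1),\dots,r_i^V(T)$. Then $F(u)$ is the transform of $P_m$ at the point $(\mu_{ij}(u))$, and $\tilde F(u)$ is the transform of $\tilde P^V_{T,m}$ at $(\lambda_{ij}(u))$. By (6), the transform of $P^W_{T,m}$ at the first point equals that of $P^V_{T,m}$ at the second. Two applications of (3) give

$$\int_{|u|\le1}|F-\tilde F|\,du\le C\epsilon_T(V).$$

Fix $l$. We apply Lemma 4 with $\mu=\mu_{l,2D}$, $\ell_0=\lambda_{l,2D}$, and all remaining forms as $\ell_1,\dots,\ell_q$. We must check that one $\kappa$ works for all $V$ near $W$.

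At $V=W$ we have $G=aI$, so $\mu_{ij}=\lambda_{ij}$. The forms with $j\le3D$ are non-zero there, because $a(0)\ne0$. By (F2), $\mu$ is not a multiple of any of them with $(i,j)\ne(l,2D)$. Its distances to their spans therefore stay bounded below near $W$, by continuity. The forms with $j>3D$ may vanish at $W$, but by (F1) they are orthogonal to $\mu$ for every $V$. Finally, all the forms are bounded near $W$, so $|F|\ge1/2$ on a fixed ball.

Lemma 4 now gives $\operatorname{dist}(\mu_{l,2D},\mathbb R\lambda_{l,2D})\le C\epsilon_T(V)$ for every $l$. By (F1), there is a constant diagonal matrix $\Lambda$ with $\|G-a\Lambda\|\le C\epsilon_T(V)$. We have

$$(G-a\Lambda)W=a(V-\Lambda W),$$

and multiplication by $a$ is injective on the finite-dimensional space of matrix polynomials of degree at most $k$. Hence $\|V-\Lambda W\|\le C\epsilon_T(V)$. The rows of $V(0)$ and $W(0)$ have unit length, so each $|\Lambda_{ii}|$ is within $C\epsilon_T(V)$ of one. This proves (12).

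By part (a), a signed row permutation of $\hat W_T$ eventually lies in the neighbourhood, and such a permutation does not change $d_T$. By (11) and (12), the error is eventually at most $C\epsilon_T(W)$. This is $O_P(T^{-1/2})$ by Lemma 2. ∎

**Proof of Theorem 1(c):** If $B_0$ is acyclic, the identity is the only row permutation of $W(0)$ whose diagonal has no zero, since any other would exhibit a directed cycle. Near each $\Pi W$, the final step of Section 5.1 therefore selects the correct permutation and is a smooth function of $\hat W_T$. Its value at $\Pi W$ is $(B_0,\dots,B_k)$. The claims follow from (a) and (b). ∎

## 6. Remarks on the Role of Non-Gaussianity

One might hope to repair least squares by some other first stage which works for all disturbance laws, and to use non-Gaussianity only for $B_0$. The next theorem rules this out. Its proof shows that, in the Gaussian case, the wrong limit (2) is a valid explanation of the entire trajectory.

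**Theorem 2** *Consider the bivariate models $x(t)=Mx(t-1)+\varepsilon(t)$, with $x(0)=0$ and i.i.d. $\varepsilon(t)\sim N(0,\Sigma)$. No estimator based on $x(1),\dots,x(T)$ converges in probability to $M$ for every $M$ and every positive definite $\Sigma$.*

**Proof:** Fix $\rho>1$, and let $\mathbb P_0$ be the law of the process with $M=\rho I$ and $\Sigma=I$. For a unit vector $p$, with $q$ a unit vector orthogonal to it, let $\mathbb P_p$ be the law with

$$M=\rho\,pp^\top+\rho^{-1}qq^\top,\qquad\Sigma=pp^\top+\rho^{-2}qq^\top.$$

Under $\mathbb P_0$, the limit $\xi=\lim\rho^{-t}x(t)$ has law $N(0,\sigma^2I)$, where $\sigma^2=1/(\rho^2-1)$. Gaussian regression on $\xi$ gives

$$x(t)=x^\circ(t)+(\rho^t-\rho^{-t})\xi,$$

with $x^\circ$ independent of $\xi$. For $s\le t$ we have $\operatorname{Cov}(x(s),x(t))=\sigma^2\rho^{s+t}(1-\rho^{-2s})I$, and so

$$\operatorname{Cov}(x^\circ(s),x^\circ(t))=\sigma^2\rho^{s-t}(1-\rho^{-2s})I.$$

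In any orthonormal basis, the coordinates of $x^\circ$ are therefore independent autoregressions started at zero, with coefficient $1/\rho$ and innovation variance $\rho^{-2}$.

Now condition on $\xi/|\xi|=p$. The processes $p^\top x$ and $q^\top x$ are then independent. The second equals $q^\top x^\circ$, so it has exactly its law under $\mathbb P_p$. The first is $p^\top x^\circ(t)+(\rho^t-\rho^{-t})|\xi|$, where $|\xi|$ has a Rayleigh law. Replacing $|\xi|$ by an $N(0,\sigma^2)$ variable would give its law under $\mathbb P_p$. The Rayleigh law is absolutely continuous with respect to this Gaussian law. Hence the conditional law of the whole trajectory is absolutely continuous with respect to $\mathbb P_p$.

Suppose that $\hat M_T$ is consistent in every model. Then $\operatorname{tr}\hat M_T\to\rho+\rho^{-1}$ in probability under each $\mathbb P_p$, and hence under each conditional law. Averaging over $p$, dominated convergence gives the same limit under $\mathbb P_0$. But there the trace of $M$ is $2\rho$. ∎

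By a triangular factorization of $\Sigma$, each model in Theorem 2 is an instance of (1) with a known causal order. Different parameters also give different laws. Identifiability in the usual sense therefore does not imply that one trajectory is enough, and Theorem 1 cannot be deduced from it.

## 7. Extensions of the Model

Assumption 4 was used only to bound $c_s(W)$ and to prove (10). The statistic $c_s$ and property (10) were in turn used only for a Gaussian disturbance. Thus, if no disturbance is Gaussian and $c_s$ is omitted from (5), Theorem 1 holds without Assumption 4. It then covers every solution of (1), including stationary noncausal solutions, whose initial values depend on future disturbances.

The consistency argument also extends to moving averages. Consider

$$W(L)x(t)=\Theta(L)e(t), \tag{13}$$

where $W\in\mathcal V$ and $\Theta$ is a matrix polynomial with $\Theta(0)=I$. The impulse responses are the Taylor coefficients of $W^{-1}\Theta$ at zero.

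A candidate now consists of $V\in\mathcal V$, a matrix polynomial $K$ with $K(0)=I$, and a finitely supported sequence $\iota(t)$, $t\ge1$, which accounts for the initial values. Its residuals are defined recursively by

$$K(L)r(t)=V(L)x(t)+\iota(t),$$

with zero presample values. Omit $c_s$ from (5), and add $\deg K$, $\|K\|$, $\|\iota\|$ and the last time at which $\iota$ is non-zero (zero if $\iota=0$). Let $(\hat V_T,\hat K_T,\hat\iota_T)$ minimize the result.

**Theorem 3** *In (13), let Assumption 1 hold and let no disturbance be Gaussian. The orders, the initial values and the zeros of $\det W$ and $\det\Theta$ are arbitrary. Almost surely, there are signed permutations $\Pi_T$ such that each Taylor coefficient of $\hat V_T^{-1}\hat K_T\Pi_T$ converges to that of $W^{-1}\Theta$.*

**Proof:** For $V=W$ and $K=\Theta$, a suitable random $\iota$ gives $r(t)=e(t)$ for all $t\geq1$. By the proof of Lemma 2, this candidate almost surely has a bounded objective. As in Section 5.4, the minimizers stay in a compact set, and every limit point $(V,K,\iota)$ has a bounded objective. Its residuals satisfy $a(L)r=G(L)e$ for large $t$, with

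$$a=\det K\,\det W,\qquad G=(\operatorname{adj}K)\,V\,(\operatorname{adj}W)\,\Theta.$$

Here $a(0)\ne0$ and $G(0)$ is invertible. By Lemmas 3 and 5, $G/a=K^{-1}VW^{-1}\Theta$ is a constant invertible matrix with one non-zero entry in each column. Evaluating at zero and using the normalization of the rows shows that it is a signed permutation $\Pi$. Thus $V^{-1}K\Pi=W^{-1}\Theta$.

Choose $\Pi_T$ to minimize $\|\hat V_T(0)-\Pi_TW(0)\|$. Along a subsequence converging to $(V,K,\iota)$, it eventually equals $\Pi$. The claim follows because Taylor coefficients depend continuously on $(V,K)$. ∎

## 8. Conclusion

An SVAR with non-constant, mutually independent i.i.d. disturbances, at most one of them Gaussian, and independent initial values can be estimated consistently from one trajectory, whatever its order, roots and tails. Acyclicity is needed only to label and scale the equations. With no Gaussian disturbance, the rate is $T^{-1/2}$. For Gaussian autoregressions with unrestricted roots and covariance, consistent estimation is impossible already in two dimensions.

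Several questions remain. We have not proved a rate when one disturbance is Gaussian. The convergence is not claimed to be uniform over models, and we give no efficient algorithm for minimizing (5). Finally, we use independence over time, whereas the least-squares method, where it applies, tolerates heteroscedastic disturbances that are only uncorrelated over time.

## References

S. Bauer, B. Schölkopf, and J. Peters. The arrow of time in multivariate time series. In *Proc. Int. Conf. on Machine Learning*, 2016.

K.-S. Chan, L.-H. Ho, and H. Tong. A note on time-reversibility of multivariate linear processes. *Biometrika*, 93:221–227, 2006.

A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Trans. on Signal Processing*, 53:3625–3632, 2005.

R. A. Davis, K. Knight, and J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 40:145–180, 1992.

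V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *The Annals of Statistics*, 22:106–117, 1994.

J. Eriksson and V. Koivunen. Characteristic-function-based independent component analysis. *Signal Processing*, 83:2195–2208, 2003.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

C. Gouriéroux, A. Monfort, and J.-P. Renne. Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies*, 87:1915–1953, 2020.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11:1709–1731, 2010.

P. S. Junare. Two Gaussians, too many: A bootstrap-based approach to assess identifiability in non-Gaussian structural vector autoregressions. arXiv:2607.17275, 2026.

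A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

T. L. Lai and C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *Journal of Multivariate Analysis*, 13:1–23, 1983.

M. Lanne, M. Meitz, and P. Saikkonen. Identification and estimation of non-Gaussian structural vector autoregressions. *Journal of Econometrics*, 196:288–304, 2017.

G. Mesters and P. Zwiernik. Non-independent components analysis. *The Annals of Statistics*, 52, 2024.

G. Mesters, A. Ribot, A. Seigal, and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.

B. Nielsen. Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, Nuffield College, Oxford, 2008.

P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29:808–837, 2013.

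T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In *Proc. Int. Conf. on Machine Learning*, 2019.

R. She and S. Ling. Inference in heavy-tailed vector error correction models. *Journal of Econometrics*, 214:433–450, 2020.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

B. K. Sriperumbudur, K. Fukumizu, A. Gretton, G. R. G. Lanckriet, and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. In *Advances in Neural Information Processing Systems*, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

C. Velasco. Estimation of time series models using residuals dependence measures. *The Annals of Statistics*, 50:3039–3063, 2022.

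G. Weiss. Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12:831–836, 1975.
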